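# The Rank Threshold for the Local Equivalence of M-Rank and Symmetric CP-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M-rank of a super-symmetric tensor of order $2d$ is the rank of its square unfolding. Jiang, Ma and Zhang proved that it equals one exactly when the symmetric CP-rank does. We determine asymptotically how far this equivalence persists near a generic tensor of rank $r$. Let $D=\binom{n+d-1}{d}$ and $\gamma_d=1-\sqrt{2/\binom{2d}{d}}$, and let the dimension $n$ be large. For $r\le(\gamma_d-\epsilon)D$, every nearby tensor of M-rank $r$ has symmetric CP-rank $r$. For $(\gamma_d+\epsilon)D\le r<D$, almost every one has symmetric CP-rank of order at least $n^{2d-1}$. The proof establishes a conjecture of Iarrobino and Kanev, in every fixed degree, for all but $o(D)$ values of $r$. As a consequence, the Pythagoras number of real forms of degree $2d$ is asymptotic to $\sqrt{2/(2d)!}\;n^d$, so the upper bound of Choi, Lam and Reznick is asymptotically sharp.

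## I. Introduction

Super-symmetric tensors of even order arise as moments and cumulants of multivariate data. Their natural measure of complexity is hard to compute, and in recovery problems it is often replaced by a matrix rank.

**Definition 1.1.** Let $\mathcal F$ be a complex super-symmetric tensor of order $2d$ and dimension $n$. Its *symmetric CP-rank* $\operatorname{rank}_{SCP}(\mathcal F)$ is the least $r$ for which $\mathcal F=\sum_{i=1}^r z_i^{\otimes 2d}$ with $z_i\in\mathbb C^n$. Its *M-rank* $\operatorname{rank}_M(\mathcal F)$ is the rank of the $n^d\times n^d$ square unfolding $\boldsymbol M(\mathcal F)$.

One always has $\operatorname{rank}_M\le\operatorname{rank}_{SCP}$. Jiang, Ma and Zhang [1] showed that if either rank is one, so is the other. They proposed the M-rank as a surrogate in tensor completion, and the two ranks agreed in all their super-symmetric experiments.

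The global equivalence already fails at rank two, since the binary quartic $x^3y$ has M-rank 2 and symmetric CP-rank 4. What matters for local recovery, however, is the shape of the two constraint sets near the tensor being recovered. This leads to the following question.

*Let $\mathcal F$ be a generic tensor of symmetric CP-rank $r$. Up to which $r$ does every nearby tensor of M-rank $r$ also have symmetric CP-rank $r$?*

Put
$$D=\binom{n+d-1}{d},\qquad D_2=\binom{n+2d-1}{2d},\qquad \mu_d=\frac12\binom{2d}{d},\qquad \gamma_d=1-\mu_d^{-1/2}.$$
The condition $\operatorname{rank}_M\le r$ consists locally of $\binom{D-r+1}{2}$ equations in $D_2\sim D^2/(2\mu_d)$ unknowns. Beyond $r\approx\gamma_dD$ there are too few equations. We show that up to that point they suffice. For fourth-order tensors the threshold is about $0.211\,n^2$.

### A. Related Work

In algebraic geometry, $\boldsymbol M(\mathcal F)$ is the middle catalecticant, and the infinitesimal form of our question goes back to Iarrobino and Kanev [2]. They proved that sums of $r$ powers form a component of the rank locus when $r\le\binom{n+d-2}{d-1}$; see also [3, Theorem 3.1.4]. For fourth-order tensors this means $r\le n$, a range that the experiments in [1] already exceed.

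Let $h(r)$ be the codimension, among forms of degree $2d$, of the span of all products of two degree-$d$ forms vanishing at $r$ generic points. Iarrobino and Kanev conjectured that, apart from three exceptions with $n\le5$,
$$h(r)=\max\Big\{rn,\ D_2-\binom{D-r+1}{2}\Big\}\qquad\text{for }\binom{n+d-2}{d-1}\le r<D. \tag{1}$$
We use the formulation in [4, Conjecture 3.8]. As recorded there, (1) is known for $n=3$ and for $r\ge D-n$. For fixed $d$, the ranges quoted so far cover only an $O(1/n)$ fraction of the ranks.

The Pythagoras number $p(n,2d)$ is the least $p$ such that every sum of squares of real $n$-ary forms of degree $d$ is a sum of $p$ such squares. Choi, Lam and Reznick [5] proved
$$\binom{p+1}{2}\le D_2\le pD-\binom p2. \tag{2}$$
For quartics this places $p(n,4)/n^2$ asymptotically between $0.091$ and $0.289$. Scheiderer [4] showed how (1) would improve the lower bound. Blekherman, Sinn, Smith and Velasco [6] developed this idea into the theory of quadratic persistence, which was recently applied to biquadratic forms in [7].

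Our proof borrows three ideas. Using a group action to rule out intermediate dimensions appears in the work of Nenashev [8] and of Taveira Blomenhofer and Casarotti [9]. Our operator estimate is in the spirit of the free-group norm bounds of Akemann and Ostrand [10]. The passage to finite quotients is the easy half of Lück approximation [11].

### B. Our Contributions

First, we prove a rigidity property of $h$: once its increments exceed $n$, they increase strictly, subject to a nondegeneracy condition. This turns an estimate with error $o(D^2)$ into an exact formula. Second, we obtain the required estimate from a free product of cyclic groups. Third, we deduce (1) for all but $o(D)$ ranks (Theorem 4.1) and answer the question above (Theorem 4.2). Finally, we count the measurements needed for local low-M-rank recovery, and we find the asymptotic Pythagoras numbers of forms and multiforms of fixed degree (Theorem 5.2).

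**Notation.** Throughout, $d\ge2$ is fixed and $n\ge2$. The space of super-symmetric tensors of order $j$ is $\mathbb S^{n^j}$, and $E=\mathbb S^{n^d}$. We write $z^j$ for $z^{\otimes j}$ and $x^{d-2}v^2$ for the symmetrized product. The space $R_j$ of forms of degree $j$ is dual to $\mathbb S^{n^j}$ through $\langle g,z^j\rangle=g(z)$. For $Z=(z_1,\dots,z_r)$, let $U(Z)=\operatorname{span}\{z_i^d\}$, and let $I(Z)\subset R_d$ be its annihilator. The span of the products of two elements of $I(Z)$ is denoted by $I(Z)^2$. "Generic" means in a nonempty Zariski open set. For generic $Z$ with $r\le D$ we have $\dim U(Z)=r$.

## II. From Approximate to Exact Dimension Counts

In this section we add generic points one at a time and study the growth of $h$.

### A. Relations and Their Increments

**Definition 2.1.** A *relation* for $Z$ is a symmetric bilinear form $B$ on $E$ such that $B(U(Z),E)=0$ and $B(x^d,x^d)=0$ for all $x$. It is *flat* if, in addition, $B(x^d,x^{d-2}v^2)=0$ for all $x,v$. The space of relations is denoted by $\operatorname{Rel}(Z)$.

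Thus $\operatorname{Rel}(Z)$ is the kernel of the multiplication map $\operatorname{Sym}^2I(Z)\to R_{2d}$. Its generic dimension is
$$k(r)=\binom{D-r+1}{2}-D_2+h(r). \tag{3}$$
The function $k$ is nonincreasing, and $k(D-1)=0$. For a further point $a$, set
$$\Theta(Z,a)=\{y\in E:\ B(a^d,y)=0\ \text{ for all }B\in\operatorname{Rel}(Z)\},$$
and write its generic dimension as $r+t(r)$.

The map $B\mapsto B(a^d,\cdot)$ on $\operatorname{Rel}(Z)$ has kernel $\operatorname{Rel}(Z,a)$, and its image is the annihilator of $\Theta(Z,a)$. Together with (3), this gives
$$k(r)-k(r+1)=D-r-t(r),\qquad h(r+1)-h(r)=t(r). \tag{4}$$
Since the tensors $a^d$ span $E$, the generic $\Theta(Z,a)$ is a proper subspace exactly when $k(r)>0$.

For the single point $e_1$, the space $I(e_1)^2$ is spanned by the monomials of degree at most $2d-2$ in $x_1$. Hence $h(1)=n$. As $h(0)=0$, we get $t(0)=n$.

The next lemma is essentially contained in [6, Section 3].

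**Lemma 2.2.** *If $k(r)>0$, then $t(r+1)\ge t(r)$. Moreover, $k(r)=0$ whenever $r_1+\sqrt{2k(r_1)}\le r\le D$.*

*Proof.* We have
$$\Theta((Z,z),a)\supseteq\Theta(Z,a)+\mathbb Cz^d. \tag{5}$$
If $\Theta(Z,a)$ is proper, a generic $z^d$ lies outside it. This proves the first claim.

By (4), the differences $k(r)-k(r+1)$ are therefore positive and strictly decreasing as long as $k(r)>0$. So $k(r_1+j)>0$ implies $k(r_1)\ge1+2+\dots+(j+1)>j^2/2$. ∎

### B. Rigidity of the Increments

The following lemma is the key to exactness.

**Lemma 2.3.** *Suppose that $k(r+1)>0$ and that a generic $r$-tuple has a non-flat relation. If $t(r+1)=t(r)$, then $t(r)=n$.*

*Proof.* Write $t=t(r)$. Lemma 2.2 gives $t\ge n$, and $k(r+1)>0$ gives $r+t+1<D$. Since $t(0)=n$, we may assume $r\ge1$.

Fix $a\ne0$. All constructions commute with $GL_n$, so the generic dimensions are attained for this $a$ and generic $Z$. Call a rational map $L$ from $s$-tuples of points to $(s+t)$-dimensional subspaces of $E$ *admissible* if the following conditions hold.

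- It is symmetric in the points and equivariant under the stabilizer of the line $\mathbb Ca$.
- $U(Z)\subseteq L(Z)$.
- If $s\ge1$, then for a generic $(s-1)$-tuple $Y$ and generic $z,z'$,
$$L(Y,z)+\mathbb Cz'^d=L(Y,z')+\mathbb Cz^d. \tag{6}$$

The map $Z\mapsto\Theta(Z,a)$ is admissible for $s=r$. Indeed, by (5) and $t(r+1)=t$, both sides of (6) equal $\Theta((Y,z,z'),a)$.

We claim that every admissible $L$ with $1\le s\le r$ has the form $L(Y,z)=L'(Y)\oplus\mathbb Cz^d$ with $L'$ admissible. Take generic $z,z',z''$ and put
$$L_1=L(Y,z),\qquad L_2=L(Y,z'),\qquad L_3=L(Y,z'').$$
By (6), $L_1+L_2=L_1\oplus\mathbb Cz'^d$. Hence $L_1\cap L_2$ is a hyperplane in each of $L_1$ and $L_2$, and the same holds for the other two pairs.

The space $L_1+L_2$ has dimension $s+t+1<D$ and does not depend on $z''$. It therefore omits $z''^d$. Thus $L_3\cap(L_1+L_2)$ is a proper subspace of $L_3$ containing the hyperplanes $L_3\cap L_1$ and $L_3\cap L_2$. These hyperplanes must coincide, so
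$$L_1\cap L_2=L_1\cap L_3=L_2\cap L_3.$$
Consequently $L'(Y):=L_1\cap L_2$ depends on neither $z$ nor $z'$. It is rational, symmetric and equivariant, and it contains $U(Y)$. Since $z^d\notin L_2$, we have $L(Y,z)=L'(Y)\oplus\mathbb Cz^d$. The symmetry of $L$ now gives (6) for $L'$, which proves the claim.

Applying the claim $r$ times yields
$$\Theta(Z,a)=L_0\oplus U(Z)\qquad\text{for generic }Z,$$
where $L_0$ is a fixed $t$-dimensional subspace invariant under the stabilizer of $\mathbb Ca$.

Choose a complement $W$ to $\mathbb Ca$. Under $\mathbb C^*\times GL(W)$, the summands of $E=\bigoplus_{j=0}^d a^{d-j}\operatorname{Sym}^jW$ are irreducible and pairwise nonisomorphic. So $L_0$ is a sum of some of them. The transformations $w\mapsto w+\varphi(w)a$, with $\varphi\in W^*$, show that if $L_0$ contains the $j$-th summand, it contains the preceding one.

The summands with $j=0,1$ have total dimension $n$. If $t>n$, then $L_0$ also contains the summand with $j=2$, and hence contains $a^{d-2}v^2$ for every $v$. Letting $a$ vary, we see that every relation for a generic $Z$ is flat. This contradicts the hypothesis. ∎

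**Proposition 2.4.** *Suppose that a generic $r_1$-tuple has a non-flat relation. Then $h(r)=rn$ for $0\le r\le r_1-\sqrt{2h(r_1)}$.*

*Proof.* Deleting points enlarges $\operatorname{Rel}$, so the hypothesis holds for all smaller tuples. By Lemmas 2.2 and 2.3,
$$n=t(0)\le t(1)\le\dots\le t(r_1),$$
and the sequence increases strictly once it exceeds $n$. If $r\le r_1$ and $h(r)\ne rn$, then $t(r-1)>n$. Hence $t(r+j)\ge j+1$ for $0\le j<r_1-r$. Summing (4) gives $h(r_1)>(r_1-r)^2/2$. ∎

## III. An Approximate Count at the Critical Rank

In this section we find $r_1\approx\gamma_dD$ for which $h(r_1)$ is small and a non-flat relation exists. We first solve a multilinear problem of bounded size and then assemble many copies of it.

### A. A Multilinear Model

A *splitting* is a partition $P=\{S,S^c\}$ of $\{1,\dots,2d\}$ into two sets of size $d$. There are $\mu_d$ splittings.

**Definition 3.1.** Let $\mathcal P$ be a family of splittings. An *$(N,\alpha)$-system* assigns to each part $S$ of each $P\in\mathcal P$ a list of $(1-\alpha)N^d$ linearly independent rank-one tensors in $(\mathbb C^N)^{\otimes S}$. Let $K_S$ be their annihilator, a space of multilinear forms of dimension $\alpha N^d$. The *sum map* is
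$$\sigma:\ \bigoplus_{\{S,S^c\}\in\mathcal P}K_S\otimes K_{S^c}\longrightarrow\big((\mathbb C^N)^{\otimes2d}\big)^*,\qquad (f_P)\mapsto\sum_Pf_P.$$

**Lemma 3.2.** *Let $|\mathcal P|=\mu\ge2$ and $\delta>0$. There is an $\alpha$ with $\mu^{-1/2}<\alpha<\min\{1,\mu^{-1/2}+\delta\}$ having the following property. For every $\beta>0$, some $(N,\alpha)$-system satisfies $\operatorname{rank}\sigma\ge(1-\beta)N^{2d}$.*

*Proof.* For $A\subset\mathbb Z_q$, put $\omega=e^{2\pi i/q}$ and
$$\hat A(s)=\frac1q\sum_{u\in A}\omega^{-su},\qquad \alpha=\hat A(0),\qquad \eta=\max_{s\ne0}|\hat A(s)|.$$
Include each element in $A$ independently, with a fixed probability in the required open interval. By Hoeffding's inequality, as $q\to\infty$, $\alpha$ converges to that probability and $\eta$ converges to zero, both in probability. We may therefore fix $q$ and $A$ with $\alpha$ in the interval and
$$\mu(\alpha^2-d^2\eta)>1. \tag{7}$$

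Let $G$ be the free product of $\mu$ copies of $\mathbb Z_q$, with generators $g_P$ for $P\in\mathcal P$, and let $\Gamma=G^{2d}$. For a part $S$ of $P$, let $g_S\in\Gamma$ have coordinate $g_P$ at the indices in $S$ and the identity elsewhere. In the group algebra, define
$$Q_S=\sum_{s\in\mathbb Z_q}\hat A(s)g_S^s,\qquad \Pi_P=Q_SQ_{S^c},\qquad H=\sum_{P\in\mathcal P}\Pi_P.$$
The element $Q_S$ is the spectral projection of $g_S$ onto the eigenvalues $\omega^u$, $u\in A$. Since $g_S$ and $g_{S^c}$ commute, each $\Pi_P$ is an orthogonal projection.

We first bound $H$ from below on $\ell^2(\Gamma)$, with $\Gamma$ acting on the left. Let $Y_P$ consist of those $w\in\Gamma$ for which each part of $P$ contains an index $i$ such that the reduced word $w_i$ does not begin with a nontrivial power of $g_P$. Let $\chi_P$ be multiplication by the indicator of $Y_P$.

If $w\notin Y_P$, then all coordinates of $w$ in one part of $P$ begin with a power of $g_P$. Parts of distinct splittings always intersect, so this can happen for at most one $P$. Hence
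$$\sum_P\chi_P\ge\mu-1. \tag{8}$$

For each word $w_i$, exactly one $s\in\mathbb Z_q$ makes $g_P^sw_i$ not begin with a nontrivial power of $g_P$. Each coset $\langle g_S,g_{S^c}\rangle w$ therefore meets $Y_P$ in at most $d^2$ points. The operator $\Pi_P$ is block diagonal over these cosets. Its entries are $\hat A(s)\hat A(s')$, which equal $\alpha^2$ on the diagonal and have modulus at most $\eta$ elsewhere. Thus
$$\|\chi_P(1-\Pi_P)\|^2=\|\chi_P(1-\Pi_P)\chi_P\|\le\xi:=1-\alpha^2+d^2\eta.$$
For a unit vector $f$, it follows that $\|\chi_Pf\|\le\sqrt\xi+\|\Pi_Pf\|$. Minkowski's inequality and (8) give
$$\sqrt{\mu-1}\le\sqrt{\mu\xi}+\langle Hf,f\rangle^{1/2}.$$
By (7), $\mu\xi<\mu-1$. Hence $c\le H\le\mu$ on $\ell^2(\Gamma)$ for some $c>0$.

We now pass to a finite group. Choose $\ell\ge1$ with $(1-c/\mu)^\ell\le\beta$. The coefficient of the identity in $(1-H/\mu)^\ell$ is then at most $\beta$.

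A free product of finite groups is residually finite [12]. So $G$ has a finite quotient $\bar G$ in which every nonidentity product of at most $\ell$ powers of generators remains nontrivial. Let $N=|\bar G|$, and let $\pi$ be the regular representation of $\bar G^{2d}$ on $(\mathbb C^N)^{\otimes2d}$. Every nonidentity group element occurring in $(1-H/\mu)^\ell$ has trace zero under $\pi$. Since $0\le\pi(H)\le\mu$,
$$\dim\ker\pi(H)\le\operatorname{tr}\pi\big((1-H/\mu)^\ell\big)\le\beta N^{2d}.$$

On $\mathbb C^N$, the generator $g_P$ has each eigenvalue $\omega^u$ with multiplicity $N/q$. The projection $Q_S$, acting on the factors in $S$, is diagonal in a product eigenbasis and has rank $\alpha N^d$. Its kernel thus has a basis of $(1-\alpha)N^d$ rank-one tensors. These bases form an $(N,\alpha)$-system. The annihilator of the image of its sum map is $\bigcap_P\ker\pi(\Pi_P)=\ker\pi(H)$. ∎

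To find non-flat relations we need weighted versions of $\sigma$. For $i\ne j$, let $C_{ij}$ act on the summand indexed by $P$ as the identity if $i$ and $j$ lie in the same part, and as zero otherwise. Put $\tilde\sigma=(\sigma,(\sigma C_{ij})_{i<j})$.

**Lemma 3.3.** *Let $\mathcal P$ contain all splittings, and suppose $\kappa=\mu_d\alpha^2-1>0$. Then every $(N,\alpha)$-system satisfies*
$$\operatorname{rank}\tilde\sigma\ge\operatorname{rank}\sigma+\frac{\kappa}{d\mu_d}N^{2d}.$$

*Proof.* Let $\mathcal R=\ker\sigma$, so that $\dim\mathcal R\ge\kappa N^{2d}$. Let $e=\operatorname{rank}\tilde\sigma-\operatorname{rank}\sigma$. The subspace $\ker\tilde\sigma$ has codimension $e$ in $\mathcal R$, and every $C_{ij}$ maps it into $\mathcal R$. By induction, a product of $s$ of the operators $C_{ij}$ maps some subspace of $\mathcal R$ of codimension at most $se$ into $\mathcal R$.

For $P=\{S,S^c\}$ and $i\in S$, the projection onto the summand $P$ is $\prod_{j\in S\setminus\{i\}}C_{ij}$. The map $\sigma$ is injective on that summand. Hence $f_P=0$ on a subspace of $\mathcal R$ of codimension at most $(d-1)e$. Intersecting these subspaces over all $P$ gives $\dim\mathcal R\le\mu_d(d-1)e$. ∎

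### B. Assembling the Blocks

**Proposition 3.4.** *For every $\delta>0$ and all sufficiently large $n$, there is an $r_1$ such that*
$$|r_1/D-\gamma_d|\le\delta,\qquad h(r_1)\le\delta D^2,$$
*and a generic $r_1$-tuple has a non-flat relation.*

*Proof.* Apply Lemma 3.2 to the family of all splittings, with $\delta/2$ in place of $\delta$. With the resulting $\alpha$, put $\kappa=\mu_d\alpha^2-1$ and $\beta=\min\{\delta,\kappa/(2d\mu_d)\}$. Fix a corresponding $N$.

Choose $m=\lfloor n/N\rfloor$ disjoint blocks of $N$ coordinates, and write $x_{(i)}$ for the component of $x$ in block $i$. For every $d$-subset $S\subset\{1,\dots,m\}$, take $(1-\alpha)N^d$ generic points supported on the blocks in $S$. Together they form a tuple $Z$ of size
$$r_1=(1-\alpha)N^d\binom md=(1-\alpha+o(1))D.$$

Let $K_S$ be the space of forms that are linear in each block of $S$, involve no other variables, and vanish at the points assigned to $S$. Such a form also vanishes at every other point of $Z$, because that point is zero on some block of $S$. Thus $K_S\subset I(Z)$. The tensors $\bigotimes_{i\in S}z_{(i)}$ of the points assigned to $S$ are independent. Evaluating the multilinear forms of each type $S$ therefore shows that $\dim U(Z)=r_1$.

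Each $2d$-subset $J$ of the blocks carries an $(N,\alpha)$-system, with maps $\sigma_J$ and $\tilde\sigma_J$. By Lemma 3.2, the inequality $\operatorname{rank}\sigma_J\ge(1-\beta)N^{2d}$ holds on a nonempty open set of choices. A generic choice satisfies it for all $J$ at once. Different sets $J$ give different multidegrees, so
$$\dim I(Z)^2\ge(1-\beta)N^{2d}\binom m{2d}=(1-\beta-o(1))D_2. \tag{9}$$

Next consider the linear map on $\operatorname{Sym}^2I(Z)$ that sends $B$ to the pair of polynomials
$$\Psi(B)=\big(B(x^d,x^d),\ B(x^d,x^{d-2}v^2)\big).$$
Let $J=S\sqcup S'$, and take $g\in K_S$, $g'\in K_{S'}$ and $B=\frac12(g\otimes g'+g'\otimes g)$. For distinct $i,j\in J$, substitute $v=x_{(i)}+x_{(j)}$. Then
$$g(x+sv)=(1+s)^{|S\cap\{i,j\}|}g(x).$$
The coefficient of $s^2$ on the left is $\binom d2\langle g,x^{d-2}v^2\rangle$. Hence $B(x^d,x^{d-2}v^2)$ equals $g(x)g'(x)/(d(d-1))$ when $i,j$ lie in the same part, and zero otherwise.

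It follows that, on the domain of $\sigma_J$, the kernel of $\Psi$ is contained in that of $\tilde\sigma_J$. The images under $\Psi$ for different $J$ are independent, since they have different joint multidegrees in the pairs $(x_{(i)},v_{(i)})$. By Lemma 3.3 and the choice of $\beta$,
$$\operatorname{rank}\Psi\ge\Big(1+\frac{\kappa}{2d\mu_d}\Big)N^{2d}\binom m{2d}>D_2 \tag{10}$$
for large $n$.

The spaces $\operatorname{Sym}^2I(Z)$ form a vector bundle over the tuples with $\dim U(Z)=r_1$. The lower bounds (9) and (10) therefore hold for a generic $r_1$-tuple as well. Bound (9) gives $h(r_1)\le\delta D^2$ for large $n$. If every relation were flat, $\Psi$ would have the same kernel as its first component, and hence rank at most $D_2$. This contradicts (10). ∎

## IV. The Threshold for Super-Symmetric Tensors

In this section we combine the two preceding ones and translate the outcome into tensor ranks.

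**Theorem 4.1.** *Fix $d\ge2$ and $\epsilon>0$. For all sufficiently large $n$,*
$$h(r)=\begin{cases}rn,&0\le r\le(\gamma_d-\epsilon)D,\\[2pt] D_2-\binom{D-r+1}{2},&(\gamma_d+\epsilon)D\le r<D.\end{cases}$$
*In particular, the Iarrobino–Kanev formula (1) holds for all but $o(D)$ values of $r$.*

*Proof.* Choose $0<\delta<1$ with $\delta+\sqrt{6\delta}<\epsilon$, and take $r_1$ from Proposition 3.4. Proposition 2.4 gives $h(r)=rn$ for $r\le r_1-\sqrt{2\delta}\,D$, which covers the first range.

Since $D_2/D^2\to1/(2\mu_d)$, equation (3) yields
$$\frac{k(r_1)}{D^2}\le\frac{(\mu_d^{-1/2}+\delta)^2-\mu_d^{-1}}{2}+\delta+o(1)\le3\delta.$$
By Lemma 2.2, $k(r)=0$ for $r\ge r_1+\sqrt{6\delta}\,D$. This covers the second range.

In the first range, $rn$ is the maximum in (1) because $k(r)\ge0$. In the second range, for large $n$,
$$h(r)=D_2-\binom{D-r+1}{2}\ge\epsilon D_2>rn. \tag{11}$$
The first inequality follows from $D-r\le(\mu_d^{-1/2}-\epsilon)D$ and $1-(1-\epsilon\sqrt{\mu_d})^2\ge\epsilon\sqrt{\mu_d}>\epsilon$. ∎

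We can now answer the question of Section I.

**Theorem 4.2.** *Fix $d\ge2$ and $\epsilon>0$, and let $n$ be sufficiently large. Let $\mathcal F=\sum_{i=1}^rz_i^{2d}$ with $Z$ generic, and put $\mathcal M_r=\{\mathcal X\in\mathbb S^{n^{2d}}:\operatorname{rank}_M(\mathcal X)\le r\}$.*

*(i) If $1\le r\le(\gamma_d-\epsilon)D$, then near $\mathcal F$ the set $\mathcal M_r$ is a complex manifold of dimension $rn$, and*
$$\operatorname{rank}_M(\mathcal X)=r\iff\operatorname{rank}_{SCP}(\mathcal X)=r.$$
*Moreover, there is a constant $C_{\mathcal F}$ such that every super-symmetric $\mathcal X$ near $\mathcal F$ lies within distance $C_{\mathcal F}\,s_{r+1}(\boldsymbol M(\mathcal X))$ of a tensor of symmetric CP-rank $r$. Here $s_{r+1}$ is the $(r+1)$-st largest singular value.*

*(ii) If $(\gamma_d+\epsilon)D\le r<D$, then near $\mathcal F$ the set $\mathcal M_r$ is a complex manifold of dimension $D_2-\binom{D-r+1}{2}$. On an open dense subset of this manifold,*
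$$\operatorname{rank}_M(\mathcal X)=r,\qquad\operatorname{rank}_{SCP}(\mathcal X)\ge\epsilon D_2/n.$$

*Proof.* The matrix $\boldsymbol M(\mathcal X)$ is the pullback, by a fixed surjection, of the bilinear form $(g,g')\mapsto\langle gg',\mathcal X\rangle$ on $R_d$. At $\mathcal F$ this form has rank $r$ and kernel $I(Z)$. In a basis whose last $D-r$ elements span $I(Z)$, write it as
$$\begin{pmatrix}X_{11}&X_{12}\\X_{12}^\top&X_{22}\end{pmatrix},\qquad\text{and put}\qquad\Sigma(\mathcal X)=X_{22}-X_{12}^\top X_{11}^{-1}X_{12}.$$
Near $\mathcal F$ we have $\operatorname{rank}_M(\mathcal X)=r+\operatorname{rank}\Sigma(\mathcal X)$. Since $X_{12}$ vanishes at $\mathcal F$, the differential of $\Sigma$ there is $\mathcal X\mapsto X_{22}$. Its rank is $\dim I(Z)^2=D_2-h(r)$.

(i) By Theorem 4.1, we can select $D_2-rn$ entries of $\Sigma$ with independent differentials. Near $\mathcal F$, their zero set is a manifold $\mathcal Y\supseteq\mathcal M_r$ of dimension $rn$.

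The Alexander–Hirschowitz theorem [13] states, in particular, that for $2d\ge4$, $n\ge6$ and $rn\le D_2$, the map $Z'\mapsto\sum_i(z_i')^{2d}$ has injective differential at a generic point. This map sends a neighborhood of $Z$ into $\mathcal Y$. By the inverse function theorem, its image contains a neighborhood of $\mathcal F$ in $\mathcal Y$. Thus, near $\mathcal F$,
$$\mathcal M_r\subseteq\mathcal Y\subseteq\{\operatorname{rank}_{SCP}\le r\}\subseteq\mathcal M_r.$$
Both ranks are at least $r$ near $\mathcal F$, which proves the equivalence.

The selected entries define a submersion, so $\operatorname{dist}(\mathcal X,\mathcal Y)=O(\|\Sigma(\mathcal X)\|)$. Block elimination transforms the displayed matrix into $\operatorname{diag}(X_{11},\Sigma)$ by a congruence that is bounded together with its inverse. Hence $\|\Sigma(\mathcal X)\|=O(s_{r+1}(\boldsymbol M(\mathcal X)))$.

(ii) By Theorem 4.1, $\Sigma$ is a submersion into the symmetric matrices of size $D-r$. This gives the manifold and its dimension, which is at least $\epsilon D_2$ by (11). Tensors of symmetric CP-rank at most $s$ lie in an algebraic variety of dimension at most $sn$. For $s<\epsilon D_2/n$, this variety is nowhere dense in the manifold. ∎

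**Remark 4.3.** For orders $4$, $6$ and $8$, the thresholds are $\gamma_2\approx0.423$, $\gamma_3\approx0.684$ and $\gamma_4\approx0.831$, and $\gamma_d\to1$ as $d\to\infty$. Theorem 4.1 and (3) also show that the quadratic persistence [6] of the Veronese variety, which is the least $r$ with $k(r)=0$, equals $(\gamma_d+o(1))D$.

## V. Low-M-Rank Recovery and Sums of Squares

In this section we give two applications.

### A. Local Recovery

Say that a linear map $\boldsymbol L$ *locally recovers* $\mathcal F$ if $\mathcal F$ is an isolated point of $\{\mathcal X\in\mathcal M_r:\boldsymbol L(\mathcal X)=\boldsymbol L(\mathcal F)\}$.

**Corollary 5.1.** *In case (i) of Theorem 4.2, the M-rank and symmetric CP-rank constraints give local recovery for exactly the same maps $\boldsymbol L$, and the least possible number of scalar measurements is $rn$. In case (ii), the least number under the M-rank constraint is $D_2-\binom{D-r+1}{2}\ge\epsilon D_2$. In both cases, suitably chosen entries attain the minimum.*

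*Proof.* In case (i) the two constraint sets coincide near $\mathcal F$. On a complex manifold of dimension $e$, fewer than $e$ holomorphic functions have no isolated common zero. Conversely, some $e$ of the ambient coordinates are local coordinates on the manifold. ∎

### B. Pythagoras Numbers

Fix positive integers $d_1,\dots,d_b$ with sum $d\ge2$, and consider $b$ groups of variables of sizes $n_1,\dots,n_b$. Let $p$ be the least integer such that every sum of squares of real forms of multidegree $(d_1,\dots,d_b)$ is a sum of $p$ such squares.

**Theorem 5.2.** *As $\min_in_i\to\infty$,*
$$p=(1+o(1))\sqrt2\,\prod_{i=1}^b\frac{n_i^{d_i}}{\sqrt{(2d_i)!}}.$$
*In particular, $p(n,2d)\sim\sqrt{2/(2d)!}\;n^d$ and $p(n,4)\sim n^2/\sqrt{12}$. For biquadratic forms, $p\sim n_1n_2/\sqrt2$.*

*Proof.* First let $b=1$. The upper bound follows from (2). For the lower bound we use the argument of Scheiderer [4].

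Take $0<\epsilon<\mu_d^{-1/2}$ and $r=\lceil(\gamma_d+\epsilon)D\rceil$. Real tuples are Zariski dense, so Theorem 4.1 provides a real $Z$ with $\dim I(Z)=D-r$ and $\operatorname{Rel}(Z)=0$. Let $g_1,\dots,g_{D-r}$ be a real basis of $I(Z)$, and put $f=\sum_ig_i^2$.

Suppose that $f=\sum_{j=1}^pf_j^2$ with real $f_j$. Every $f_j$ vanishes on $Z$. Since $\operatorname{Rel}(Z)=0$, we obtain $\sum_jf_j\otimes f_j=\sum_ig_i\otimes g_i$, and hence $p\ge D-r$. Letting $\epsilon\to0$ gives
$$p\ge(\mu_d^{-1/2}-o(1))D=(1-o(1))\sqrt{2D_2}.$$

For general $b$, let $D$ and $D_2$ be the dimensions of the spaces of forms of multidegrees $(d_i)$ and $(2d_i)$. Put $\mu=\frac12\prod_i\binom{2d_i}{d_i}\ge2$, so that $D_2/D^2\to1/(2\mu)$. The bound $\binom{p+1}{2}\le D_2$ still holds [5]; see also [4, §1.5].

Replace $z^d$ by the functional of evaluation at $z$. Equations (3) and (4) and Lemma 2.2 remain valid, since these functionals form an irreducible family that spans the dual space.

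In the proof of Proposition 3.4, cut each group of variables into blocks. Use only sets $S$ with $d_i$ blocks from group $i$, and sets $J$ with $2d_i$ blocks from group $i$. Each such $J$ has exactly $\mu$ permitted splittings, and Lemma 3.2 applies to this family. The argument leading to (9) gives an $r_1$ with $|r_1/D-(1-\mu^{-1/2})|\le\delta$ and $h(r_1)\le\delta D^2$.

The second part of the proof of Theorem 4.1 uses only these two inequalities and Lemma 2.2. Hence $k(r)=0$ for $r\ge(1-\mu^{-1/2}+\epsilon)D$, and the lower bound follows as for $b=1$. ∎

## VI. Concluding Remarks

Near generic low-rank super-symmetric tensors, the M-rank constraint describes the symmetric CP-rank constraint exactly, up to the fraction $\gamma_d$ of the largest possible M-rank. Across this threshold, the number of measurements needed for local recovery jumps from order $n^{d+1}$ to order $n^{2d}$.

Our results have two limitations. They leave formula (1) undecided in a window of $o(D)$ ranks around $\gamma_dD$, so the full Iarrobino–Kanev conjecture is not proved here. We also give no numerical bound on how large $n$ must be. A sharper form of Proposition 3.4 would help with both, since Section II is valid in every dimension.
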